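# Stabilizing Any Decision Rule at the Square Root of Its Output Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the input of a decision rule must be perturbed to make its output stable. The rule is arbitrary and has $e^B$ possible outputs, and the perturbation is measured by the largest change in $m$ statistics of sensitivity $\Delta$. Existing general methods pay either $\sqrt m$, by privatizing every statistic, or $B$, by using the exponential mechanism. We show that every rule can be made $\rho$-KL private with perturbation $O(\Delta\sqrt{B\log m/\rho})$. The same argument makes every rule on $m$ means $\tau$-replicable with $O(B\log m/(\alpha^2\tau^2))$ examples, where $\alpha$ is the allowed error in each mean. Both bounds are optimal up to constant factors. For $(\epsilon,\delta)$-differential privacy we obtain a partial result: for every rule that maximizes a linear score, and $\delta$ inverse polynomial in $B$, the dependence on $B$ can be reduced to $B^{1-\Omega(1)}$.

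## 1 Introduction

Many learning algorithms read a large number of statistics and return a short answer. Best-subset regression reads all second moments of $d$ features and returns $k$ feature names. Structure learning reads a score for every possible parent set and returns one graph. Privacy and replicability both require that the distribution of this answer change little when the data change.

There are two general ways to meet this requirement. The first stabilizes all $m$ statistics and then runs the algorithm, at a cost polynomial in $m$ however short the answer is. The second samples the answer with the exponential mechanism, at a cost linear in the answer length $B$.

For a few rules, such as top-$k$ selection and minimum spanning trees, the cost is known to be only about $\sqrt B$. These results rely on building the answer one piece at a time. To our knowledge, it has remained open whether the square root is available for rules with no such structure, when one record can change all $m$ statistics. We answer this question for KL privacy and for replicability, and make partial progress for $(\epsilon,\delta)$-differential privacy.

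**Table 1.** Comparison of methods for an arbitrary rule on $m$ statistics with $e^B$ outputs. The failure probability is constant, and constant factors are omitted.

| Method | Perturbation under $\rho$-KL privacy | Examples under $\tau$-replicability |
|---|---|---|
| Stabilize all statistics (Gaussian noise; Hopkins et al., 2024) | $\tilde O(\Delta\sqrt{m/\rho})$ | $\tilde O(m/(\alpha^2\tau^2))$ |
| Exponential mechanism (McSherry and Talwar, 2007) | $\Delta B/\sqrt\rho$ | $B^2\log m/(\alpha^2\tau^2)$ |
| Resampling (this paper) | $\Delta\sqrt{B\log m/\rho}$ | $B\log m/(\alpha^2\tau^2)$ |
| Lower bound (Theorem 2) | $\Delta\sqrt{B\log m/\rho}$ | $B\log m/(\alpha^2\tau^2)$ |

**Related Work.** The exponential mechanism privatizes any rule if each answer is scored by its distance to an input that produces it. Asi and Duchi (2020) studied this inverse sensitivity approach. Combining it with correlated sampling, the tool used by Bun et al. (2023) and Kalavasis et al. (2023) to obtain replicability, gives Table 1, line 2. Hopkins et al. (2024) characterized replicable estimation of many means through isoperimetry (Table 1, line 1). Bun et al. (2023) also showed that replicable agnostic learning of a finite class has a nearly quadratic cost in the logarithm of its size. This is the case $\log m\approx B$ of our problem.

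Square-root rates are known for top-$k$ selection (Durfee and Rogers, 2019; Qiao et al., 2021), with a matching lower bound by Steinke and Ullman (2017), and for spanning trees (Pagh et al., 2024). These algorithms are efficient and satisfy $(\epsilon,\delta)$-differential privacy, so they remain preferable for their own problems. Hsu et al. (2014) treated linear programs whose objective has small $\ell_1$ sensitivity, whereas we bound only the $\ell_\infty$ sensitivity.

Our main proof uses three ideas from geometry and probability. Reducing the existence of a Lipschitz map to a statement about reversible Markov chains is due to Ball (1992). Splitting such a chain into forward and backward martingales is due to Lyons and Zheng (1988) and Naor et al. (2006). Comparing walks from neighboring points through entropy increments appears in Benjamini et al. (2015). Section 4 combines Maurey's sampling argument with multiscale entropy regularization, which Bubeck et al. (2018) used for online algorithms.

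**Our Contribution.** We prove that every rule can be stabilized at a cost that is the geometric mean of $B$ and $\log m$ (Table 1, line 3). No convexity, continuity or greedy structure is assumed, and the bound does not depend on the size of the data universe. It improves polynomially on both general methods when, for example, $B=m^c$ with $0<c<1$. We prove matching lower bounds (Table 1, line 4).

KL privacy is weaker than $(\epsilon,\delta)$-differential privacy with small $\delta$, and we do not reach the square root for the stronger notion. For linear rules, we show that the exponential mechanism is still suboptimal by a power of $B$ whenever $\delta$ is inverse polynomial in $B$ and $\log m=B^{o(1)}$.

The results are information-theoretic, and we make no claim about running time. All proofs are in the appendices.

## 2 Problem Definition and Preliminary

Let $\mathcal X$ be a countable set of databases with a symmetric neighbor relation $D\sim D'$. A *statistic* is a map $w:\mathcal X\to\mathbb R^m$. It has sensitivity $\Delta$ if $\|w(D)-w(D')\|_\infty\le\Delta$ whenever $D\sim D'$. A *rule* is any map $f:\mathcal X\to[N]$. We assume $m,N\ge2$ and write $B=\log N$, with natural logarithms throughout. A mechanism $M$ assigns to each database a distribution $M(D)$ on $[N]$.

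**Privacy.** We use two definitions.

**Definition 1** (Dwork et al., 2006). $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all $D\sim D'$ and all $E\subseteq[N]$.

**Definition 2** (Barber and Duchi, 2014; Bassily et al., 2016). $M$ is $\rho$-KL private if $\mathrm{KL}(M(D)\|M(D'))\le\rho$ for all $D\sim D'$.

KL privacy bounds the expected privacy loss. It composes additively, and it bounds the total variation distance between neighboring outputs by $\sqrt{\rho/2}$.

**Replicability.** Here $\mathcal X=\mathcal Z^n$ for a finite set $\mathcal Z$, and $w(D)$ is the average over $D$ of a map $\phi:\mathcal Z\to[0,1]^m$. The rule is a function on $[0,1]^m$, applied to $w(D)$.

**Definition 3** (Impagliazzo et al., 2022). An algorithm $A$ with random seed $\xi$ is $\tau$-replicable if $\Pr[A(D;\xi)\ne A(D';\xi)]\le\tau$ for every distribution $P$ on $\mathcal Z$, where $D,D'\sim P^n$ and $\xi$ are independent.

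**Utility.** An arbitrary rule has no loss function, so we ask for an answer that is exactly right for a nearby input. Let
$$\mathcal A_R(D)=\{f(D'):D'\in\mathcal X,\ \|w(D')-w(D)\|_\infty\le R\}.$$
A mechanism has *backward error* $R$ with failure probability $\beta$ if $\Pr[M(D)\notin\mathcal A_R(D)]\le\beta$ for every $D$.

In the replicability setting, an algorithm is *$(\alpha,\beta)$-accurate* if, for every $P$, with probability at least $1-\beta$ it returns $f(v)$ for some $v$ with $\|v-\mathbb E_P\phi\|_\infty\le\alpha$.

## 3 Perturbation by Resampling

This section constructs one mechanism with three properties:

- (privacy) Its output changes little between neighboring databases.
- (replicability) Its output changes little between independent samples.
- (utility) Its backward error grows as $\sqrt{B\log m}$.

### 3.1 Local Distributions

The first two properties are instances of the same requirement. We call a finitely supported distribution $\nu$ on $\mathcal X$ *$\sigma$-local* if
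$$\mathbb E_{D\sim\nu}\exp\big(t(w_i(D)-\mathbb E_\nu w_i)\big)\le\exp(t^2\sigma^2/2)\qquad\text{for all }i\in[m],\ t\in\mathbb R.$$
Point masses are $\sigma$-local for every $\sigma$. By Hoeffding's lemma, the uniform distribution on two neighbors is $(\Delta/2)$-local, and $P^n$ is $1/(2\sqrt n)$-local. Define the instability and the failure probability of $M$ on $\nu$ by
$$S_\nu(M)=\mathbb E_{D,D'\sim\nu}\,\mathrm{KL}(M(D)\|M(D')),\qquad F_\nu(M)=\Pr_{D\sim\nu}[M(D)\notin\mathcal A_R(D)],$$
where $D$ and $D'$ are independent.

### 3.2 Resampling Method

Suppose first that we need stability only on average over local distributions $\nu_1,\dots,\nu_h$, with positive weights $c_1,\dots,c_h$ summing to one. Let $\pi=\sum_ec_e\nu_e$. Algorithm 1 repeatedly guesses which distribution generated the database and draws a new database from that distribution. The perturbed database is never released.

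> **Algorithm 1: Resampling $M_t$**
>
> **Public input:** $f$, $(\nu_e,c_e)_{e\le h}$, and a time $t$.
> **Private input:** $D_0$ in the support of $\pi$.
>
> 1. Draw $Z\sim\mathrm{Poisson}(t)$.
> 2. For $r=1,\dots,Z$, draw an index $e_r$, taking the value $e$ with probability $c_e\nu_e(D_{r-1})/\pi(D_{r-1})$. Then draw $D_r\sim\nu_{e_r}$.
> 3. Return $f(D_Z)$.

### 3.3 Stability of Resampling

The following theorem is our main result.

**Theorem 1.** *Let $f$ be any rule, let $\sigma,\kappa>0$ and $\beta\in(0,1)$, and set*
$$R=5\sigma\sqrt{\Big(\frac B\kappa+\log\frac8\beta\Big)\log\frac{16m}\beta}.\tag{1}$$
*There is a mechanism $M$ such that $S_\nu(M)\le\kappa$ and $F_\nu(M)\le\beta$ for every $\sigma$-local $\nu$.*

Both $S_\nu$ and $F_\nu$ are convex in $M$. By the minimax theorem, it therefore suffices to handle each weighted average of local distributions, which is the setting of Algorithm 1.

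The average instability of Algorithm 1 equals the rate at which the conditional entropy of its answer grows. That entropy never exceeds $B$, which gives the first lemma.

**Lemma 1.** *For every $T>0$ there is $t\in(0,T)$ with $\sum_ec_eS_{\nu_e}(M_t)\le B/T$.*

Thus about $B/\kappa$ resampling steps suffice. The triangle inequality would bound the displacement only linearly in the number of steps. Reversibility gives a square root.

**Lemma 2.** *If $D_0\sim\pi$, then for every integer $z\ge1$ and every $R>0$,*
$$\Pr\big[\|w(D_z)-w(D_0)\|_\infty>R\big]\le2m\exp\Big(-\frac{R^2}{8z\sigma^2}\Big).$$

### 3.4 Utility Analysis

**Corollary 1.** *For every rule and every statistic of sensitivity $\Delta$, there is a $\rho$-KL private mechanism with failure probability $\beta$ and backward error*
$$5\Delta\sqrt{\Big(\frac B\rho+\log\frac8\beta\Big)\log\frac{16m}\beta}.$$

**Corollary 2.** *For every rule on $m$ means and all $\alpha,\beta,\tau\in(0,1)$, there is a $\tau$-replicable, $(\alpha,\beta)$-accurate algorithm with*
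$$n=O\Big(\frac1{\alpha^2}\Big(\frac B{\tau^2}+\log\frac1\beta\Big)\log\frac m\beta\Big).$$

As an example, let the records lie in $[-1,1]^{d+1}$ and let $w$ be their second-moment matrix. Let $f$ return the best $k$ features for predicting the last coordinate. Then $m=(d+1)^2$, $B\le k\log d$ and $\Delta\le2/n$.

For $\rho\le1$ and constant $\beta$, Corollary 1 returns a set that is exactly optimal for a moment matrix within $O(\sqrt k\log d/(n\sqrt\rho))$ of the empirical one in every entry. Corollary 2 needs $O(k\log^2d/(\alpha^2\tau^2))$ examples. Neither statement assumes anything about the conditioning of the design.

### 3.5 Balancing Stability and Utility

These trade-offs cannot be improved. Let $\mathcal Z=\{0,1\}^m$, and divide the $m=kg$ coordinates into $k$ groups of size $g$. The *group maximum rule* returns a largest coordinate from each group, so $B=k\log g$.

**Theorem 2.** *There are universal constants $c,g_0>0$ such that the following hold for the group maximum rule whenever $g\ge g_0$ and $1\le k\le g$.*

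*(a) Let $w$ be the sum of the records, let neighbors differ in one record, and let $\rho\le10^{-4}$. For some database size $n$, every $\rho$-KL private mechanism with failure probability $1/4$ has backward error at least $c\sqrt{B\log m/\rho}$.*

*(b) Let $\phi$ be the identity, $\alpha\le1/20$ and $\tau\le1/16$. Every $\tau$-replicable, $(\alpha,1/16)$-accurate algorithm uses $n\ge cB\log m/(\alpha^2\tau^2)$ examples.*

## 4 Linear Rules and Differential Privacy

A rule is *linear* if it maximizes a score
$$s_j(D)=\langle a_j,w(D)\rangle+b_j,\qquad j\in[N],$$
where $a_j$ and $b_j$ are public and $\|a_j\|_1\le1$. For such rules we give explicit mechanisms. We measure utility by the *excess score* $\max_js_j(D)-\mathbb E\,s_{M(D)}(D)$.

Replacing $w$ by $(w,-w,0)$, we may assume that each $a_j$ is a probability vector on $m'=2m+1$ coordinates. Given a distribution $p$ on $[N]$, draw $J\sim p$ and then draw $I_1,I_2,\dots$ independently from $a_J$. Let $H_p$ denote Shannon entropy in this experiment.

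The exponential mechanism maximizes the expected score plus a multiple of $H_p(J)$. Algorithm 2 moves most of this weight onto short lists of sampled coordinates, whose entropies are much smaller than $B$.

> **Algorithm 2: Multiscale Entropy Selection**
>
> **Public input:** $(a_j,b_j)_{j\le N}$, $\Delta$, $\epsilon$, $\delta$, and $q\ge2$.
> **Private input:** $D$.
>
> 1. Set $r=\lceil256q\rceil$, $L=\lfloor\log_r(B/\log m')\rfloor$ and $\Lambda=6\Delta/(\epsilon\delta^{1/q})$.
> 2. Set $\Lambda_\ell=0.9^{\ell-1}\Lambda$, $\lambda_\ell=\Lambda_\ell/10$, $\mu=\Lambda_{L+1}$ and $T_\ell=(I_1,\dots,I_{r^\ell})$.
> 3. Find the distribution $p$ maximizing
> $$\sum_jp_js_j(D)+\sum_{\ell=1}^L\lambda_\ell H_p(T_\ell)+\mu H_p(J).\tag{2}$$
> 4. Return a sample from $p$.

**Theorem 3.** *Consider any linear rule on a statistic of sensitivity $\Delta$.*

*(a) For suitable $\lambda,\mu>0$, sampling from the maximizer of $\sum_jp_js_j+\lambda H_p(I_1)+\mu H_p(J)$ is $\rho$-KL private and has excess score at most $\Delta\sqrt{B\log m'/\rho}$.*

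*(b) If $B\ge\log m'$ and $\epsilon,\delta\in(0,1]$, Algorithm 2 is $(\epsilon,\delta)$-differentially private and has excess score at most*
$$\frac{14\Delta}{\epsilon\,\delta^{1/q}}\,B^{1-\omega}(\log m')^{\omega},\qquad\omega=\frac{\log(10/9)}{\log\lceil256q\rceil}.$$

The exponential mechanism has excess score $O(\Delta B/\epsilon)$. If $\delta\ge B^{-C}$ for a constant $C$, we can choose a constant $q$ with $C/q\le\omega/2$, and the dependence on $B$ becomes $B^{1-\omega/2}$. The exponent $\omega$ is small, so this gain is asymptotic.

For instance, consider finding a maximum-weight member of an arbitrary family of $k$-element subsets of $[m]$. Examples include tours and directed acyclic graphs with decomposable scores. The exponential mechanism loses $O(\Delta k^2\log m/\epsilon)$ in total weight. Part (a) loses $O(\Delta k^{3/2}\log m/\sqrt\rho)$. Part (b) loses $O(\Delta k^{2-\Omega(1)}\log m/\epsilon)$ when $\delta$ is inverse polynomial in $k$.

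Part (b) rests on a moment bound for the infinitesimal privacy loss.

**Lemma 3.** *Let $\|v\|_\infty\le\Delta$, and let $p(t)$ maximize (2) when the statistic equals $w+tv$. Then $p(t)$ is positive and continuously differentiable, and $u(j)=\frac{d}{dt}\log p_j(t)$ satisfies*
$$\Big(\sum_jp_j(t)|u(j)|^q\Big)^{1/q}\le\frac{3\Delta}\Lambda.$$

## 5 Conclusion

We determined the worst-case cost of stabilizing a rule with $e^B$ outputs relative to $m$ statistics. Under KL privacy the backward error is of order $\Delta\sqrt{B\log m/\rho}$. Under replicability the sample size is of order $B\log m/(\alpha^2\tau^2)$. In the range covered by Theorem 2, no rule is harder than a collection of independent maximum selections.

Under $(\epsilon,\delta)$-differential privacy with small $\delta$, our improvement covers only linear rules and falls short of $\sqrt B$. The optimal exponent in that setting remains open.

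## A Notation

| Notation | Description |
|---|---|
| $w$, $m$, $\Delta$ | statistic, its dimension, and its $\ell_\infty$ sensitivity |
| $f$, $N$, $B$ | rule, number of outputs, and $\log N$ |
| $\rho$, $(\epsilon,\delta)$, $\tau$ | KL privacy, differential privacy and replicability parameters |
| $R$, $\alpha$, $\beta$ | backward error, error in the means, and failure probability |
| $S_\nu$, $F_\nu$ | instability and failure probability on $\nu$ |
| $a_j$, $s_j$ | coefficient vector and score of answer $j$ |
| $T_\ell$, $\lambda_\ell$, $\mu$ | sampled coordinates and entropy weights in Algorithm 2 |

## B Proofs of Lemmas 1 and 2

We work on the finite support of $\pi$. Let $Q$ be the transition matrix of one resampling step. Then
$$C(D,D'):=\pi(D)Q(D,D')=\sum_ec_e\nu_e(D)\nu_e(D')$$
is symmetric in $D$ and $D'$.

**Proof of Lemma 1.** Let $p_t(D,j)=\Pr[M_t(D)=j]$. Then $p_t=e^{t(Q-I)}p_0$, so $\partial_tp_t=(Q-I)p_t$. For $t>0$, the function $p_t(\cdot,j)$ is either positive or identically zero on each communicating class of $Q$. We omit the zero terms below. Define
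$$\mathcal H(t)=-\sum_D\pi(D)\sum_jp_t(D,j)\log p_t(D,j)\in[0,B].$$
This function is continuous for $t\ge0$ and differentiable for $t>0$. Since $\sum_j\partial_tp_t(D,j)=0$,
$$
\begin{aligned}
\mathcal H'(t)&=\sum_{D,D'}C(D,D')\sum_j\big(p_t(D,j)-p_t(D',j)\big)\log p_t(D,j)\\
&=\sum_{D,D'}C(D,D')\sum_jp_t(D,j)\log\frac{p_t(D,j)}{p_t(D',j)}
=\sum_ec_eS_{\nu_e}(M_t).
\end{aligned}
$$
The second equality exchanges $D$ and $D'$ in the subtracted term. The mean value theorem gives $t\in(0,T)$ with $\mathcal H'(t)\le B/T$. ∎

**Proof of Lemma 2.** The sequence $(D_0,e_1,D_1,\dots,e_z,D_z)$ has probability
$$\frac{\prod_{r=1}^zc_{e_r}\nu_{e_r}(D_{r-1})\nu_{e_r}(D_r)}{\prod_{r=1}^{z-1}\pi(D_r)},$$
so its law is invariant under reversal. Fix $i$ and write $\bar w_e=\mathbb E_{\nu_e}w_i$. Then $w_i(D_z)-w_i(D_0)=U-V$, where
$$U=\sum_{r=1}^z\big(w_i(D_r)-\bar w_{e_r}\big),\qquad V=\sum_{r=1}^z\big(w_i(D_{r-1})-\bar w_{e_r}\big).$$

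Given the sequence up to $e_r$, the database $D_r$ has law $\nu_{e_r}$, which is $\sigma$-local. Conditioning successively gives $\mathbb Ee^{tU}\le e^{zt^2\sigma^2/2}$ for all real $t$. Reversal exchanges $U$ and $V$, so $V$ satisfies the same bound. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{t(U-V)}\le\big(\mathbb Ee^{2tU}\,\mathbb Ee^{-2tV}\big)^{1/2}\le e^{2zt^2\sigma^2}.$$
Hence $\Pr[|U-V|>R]\le2e^{-R^2/(8z\sigma^2)}$. A union bound over $i$ completes the proof. ∎

## C Proof of Theorem 1

Let $\mathcal M$ be the set of mechanisms that give every answer probability at least $\beta/(4N)$ on every database. It is convex, and compact in the product topology. Each $S_\nu$ and $F_\nu$ depends on finitely many coordinates and is convex and continuous on $\mathcal M$.

**Weighted averages.** Fix $\sigma$-local distributions $\nu_e$ and weights $c_e$, discarding those of weight zero. Lemma 1 with $T=2B/\kappa$ gives $t<T$ such that $\sum_ec_eS_{\nu_e}(M_t)\le\kappa/2$.

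Let $z_0=\frac32(T+\log(8/\beta))$. Since $\mathbb E2^Z=e^t$ and $\frac32\log2>1$,
$$\Pr[Z>z_0]\le e^T2^{-z_0}\le\beta/8.$$
By (1), $R^2\ge8z_0\sigma^2\log(16m/\beta)$. For each $z\le z_0$, Lemma 2 therefore bounds the probability of a displacement larger than $R$ by $\beta/8$. Thus $\sum_ec_eF_{\nu_e}(M_t)\le\beta/4$.

Extend $M_t$ arbitrarily outside the support of $\pi$. Mix it with the uniform distribution on $[N]$, giving the latter weight $\beta/4$. By joint convexity of KL, this does not increase any $S_{\nu_e}$. We obtain $M\in\mathcal M$ with
$$\sum_ec_eS_{\nu_e}(M)\le\kappa/2,\qquad\sum_ec_eF_{\nu_e}(M)\le\beta/2.\tag{3}$$

**Finite families.** Fix $\sigma$-local $\nu_1,\dots,\nu_h$. For a probability vector $(x,y)\in\mathbb R^{2h}$, define
$$G(M;x,y)=\sum_e\Big(x_e\frac{S_{\nu_e}(M)}\kappa+y_e\frac{F_{\nu_e}(M)}\beta\Big).$$
Applying (3) with $c_e=x_e+y_e$ shows that $\min_{M\in\mathcal M}G(M;x,y)\le1$. The function $G$ is continuous, convex in $M$, and linear in $(x,y)$. By the minimax theorem, one $M\in\mathcal M$ satisfies $G(M;x,y)\le1$ for all $(x,y)$. Taking unit vectors gives $S_{\nu_e}(M)\le\kappa$ and $F_{\nu_e}(M)\le\beta$ for every $e$.

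**All local distributions.** The sets $\{M\in\mathcal M:S_\nu(M)\le\kappa,\ F_\nu(M)\le\beta\}$ are closed, and every finite collection of them has a common point. By compactness, all of them have a common point. ∎

## D Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Apply Theorem 1 with $\sigma=\Delta/2$ and $\kappa=\rho/4$. If $\nu$ is uniform on neighbors $D$ and $D'$, then
$$\mathrm{KL}(M(D)\|M(D'))+\mathrm{KL}(M(D')\|M(D))=4S_\nu(M)\le\rho.$$
Taking $\nu$ to be a point mass gives the failure bound at each database. The radius (1) is at most the stated one. ∎

**Proof of Corollary 2.** Apply Theorem 1 with $\sigma=1/(2\sqrt n)$, $\kappa=\tau^2/2$, and failure probability $\beta/2$.

Correlated sampling (Holenstein, 2007) draws from any distribution on $[N]$ using a shared seed, so that the draws from $p$ and $p'$ differ with probability at most $2\,\mathrm{TV}(p,p')$. Let $A$ sample $M(D)$ in this way. By Pinsker's and Jensen's inequalities,
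$$\Pr[A(D;\xi)\ne A(D';\xi)]\le2\sqrt{S_{P^n}(M)/2}\le\tau.$$

For the stated $n$, the radius (1) is at most $\alpha/2$. Hoeffding's inequality and a union bound also give $\|w(D)-\mathbb E_P\phi\|_\infty\le\alpha/2$ with probability at least $1-\beta/2$. The triangle inequality gives accuracy. ∎

## E Proof of Theorem 2

We use two known results.

**Lemma 4** (Matoušek and Vondrák, 2008, Proposition 7.3.2). *If $n$ is even, $X\sim\mathrm{Bin}(n,1/2)$, and $t\in[0,n/8]$ is an integer, then $\Pr[X\ge n/2+t]\ge e^{-16t^2/n}/15$.*

**Lemma 5** (Gaussian hypercontractivity; see O'Donnell, 2014, Chapter 11). *Let $\theta,\theta^\perp$ be independent with law $\mathcal N(0,s^2I)$, and let $\theta_u=\theta\cos u+\theta^\perp\sin u$ with $u\in[0,\pi/2]$. For every measurable $E$,*
$$\Pr[\theta\in E,\ \theta_u\in E]\le\Pr[\theta\in E]^{2/(1+\cos u)}.$$

We take $g_0$ large enough for the estimates below, and in particular so that $B\ge500$. Since $k\le g$, we have $\log g\ge\frac12\log m$.

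**Proof of (a).** Let $n$ be the largest even integer at most $B/(2000\rho)$. Then $n\ge B/(4000\rho)\ge2\log g$. Let $D=(z_1,\dots,z_n)$ consist of independent uniform records, and let $J\sim M(D)$. Independence and the chain rule give
$$I(D;J)\le\sum_{r=1}^nI(z_r;J\mid z_{-r})\le n\rho\le B/2000.\tag{4}$$
For the middle inequality, convexity bounds each term by the expected KL divergence when $z_r$ is resampled.

Set $t=\lfloor\sqrt{n\log g/32}\rfloor$. Then $t\le n/8$ and $t^2\ge n\log g/128$. By Lemma 4, every group contains a count of at least $n/2+t$, except with probability at most $k e^{-\sqrt g/15}\le1/4$.

Suppose the backward error is at most $t/4$. When $M$ succeeds, each selected count is within $t/2$ of its group maximum. Let $E$ be the event that all $k$ selected counts are at least $n/2+t/2$. Then $\Pr[E]\ge1/2$.

If $J$ and $D$ were independent, Hoeffding's inequality would bound the probability of $E$ by $e^{-kt^2/(2n)}\le e^{-B/256}$. Data processing applied to the indicator of $E$ therefore gives
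$$I(D;J)\ge B/512-\log2>B/2000,$$
which contradicts (4). So the backward error exceeds $t/4=\Omega(\sqrt{B\log m/\rho})$. ∎

**Proof of (b).** We follow the isoperimetric approach of Hopkins et al. (2024) and use the rotation argument of Kindler and O'Donnell (2012).

Set $s=20\alpha/\sqrt{\log g}$. Draw $\theta\sim\mathcal N(0,s^2I_m)$, and then draw $Y_1,\dots,Y_n$ independently from $\mathcal N(\theta,I_m)$. The $r$-th record of $D$ is the indicator vector of the positive coordinates of $Y_r$. Its means are $\Phi(\theta_i)$, where $\Phi$ is the standard normal distribution function.

Let $h_\xi(\theta)$ be the most likely value of $A(D;\xi)$ given $\theta$ and $\xi$, with a fixed tie-breaking rule. The collision probability of a distribution is at most its largest atom. Hence replicability gives $\Pr[A(D;\xi)\ne h_\xi(\theta)]\le\tau$.

*The partition defined by $h_\xi$ is stable.* Draw $\theta'$ independently from the posterior of $\theta$ given $Y=(Y_1,\dots,Y_n)$. Then $(\theta',Y)$ has the same law as $(\theta,Y)$, so $\Pr[h_\xi(\theta)\ne h_\xi(\theta')]\le2\tau$. The pair $(\theta,\theta')$ is Gaussian with coordinatewise correlation
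$$\cos\psi=\frac{ns^2}{1+ns^2},\qquad\psi\in(0,\pi/2].$$
Let $L=\min\{\lfloor1/(16\tau)\rfloor,\lfloor\pi/(2\psi)\rfloor\}\ge1$ and $u=L\psi$. In the notation of Lemma 5, each pair $(\theta_{l\psi},\theta_{(l+1)\psi})$ has the law of $(\theta,\theta')$. Therefore
$$\Pr[h_\xi(\theta)\ne h_\xi(\theta_u)]\le2\tau L\le1/8.\tag{5}$$

*Its cells are small.* Call $\theta$ *good* for $\xi$ if all $k$ coordinates selected by $h_\xi(\theta)$ are at least $10\alpha$. For large $g$, every group has a coordinate of at least $20\alpha=s\sqrt{\log g}$, except with probability at most $ke^{-g^{1/3}}\le1/16$.

Since $\Phi'>0.24$ on $[0,1]$, we have $\Phi(20\alpha)-\Phi(10\alpha)>2\alpha$. An accurate output selects, in each group, a mean within $2\alpha$ of the largest. Thus $\theta$ is good except with probability at most $\tau+1/16+1/16\le3/16$.

Let $E_{\xi,j}$ be the set of good $\theta$ with $h_\xi(\theta)=j$. The Gaussian tail bound gives
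$$\Pr[\theta\in E_{\xi,j}]\le e^{-k(10\alpha/s)^2/2}=e^{-B/8}.$$

*Combining the two facts.* By (5), with probability at least $1/2$ the points $\theta$ and $\theta_u$ lie in a common $E_{\xi,j}$. Since $2/(1+\cos u)\ge1+u^2/4$, Lemma 5 gives
$$\frac12\le\mathbb E_\xi\sum_j\Pr[\theta\in E_{\xi,j}]^{1+u^2/4}\le e^{-Bu^2/32}.$$
Hence $Bu^2\le23$. If $L=\lfloor\pi/(2\psi)\rfloor$, then $u\ge\pi/4$, which is impossible for $B\ge500$. So $L=\lfloor1/(16\tau)\rfloor\ge1/(32\tau)$.

Finally, $\psi^2\ge2(1-\cos\psi)=2/(1+ns^2)$. It follows that $1+ns^2\ge B/(12000\tau^2)$. The right side is at least $2$, so $ns^2\ge B/(24000\tau^2)$. Substituting $s$ proves the claim. ∎

## F Proof of Lemma 3

We use the following martingale inequality.

**Lemma 6** (Rio, 2009, Theorem 2.1). *For $q\ge2$, martingale differences $d_1,\dots,d_n$ satisfy $\|\sum_bd_b\|_q^2\le(q-1)\sum_b\|d_b\|_q^2$.*

By scaling, assume $\Delta=1$.

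**The linearized optimality condition.** The law $P_\ell$ of $T_\ell$ is linear in $p$, so (2) is strictly concave. At a boundary point of the simplex, $H_p(J)$ has derivative $+\infty$ toward the uniform distribution. The other terms are concave, so their derivatives in that direction are bounded below. Thus the maximizer is interior. The Hessian is negative definite there, and the implicit function theorem shows that $p(t)$ is continuously differentiable.

The optimality condition says that
$$s_j-\sum_{k=1}^L\lambda_k\,\mathbb E[\log P_k(T_k)\mid J=j]-\mu\log p_j$$
does not depend on $j$. The conditional law of $T_k$ given $J$ is fixed, and $\frac d{dt}\log P_k(T_k)=\mathbb E[u(J)\mid T_k]$. Define
$$\gamma(j)=\langle a_j,v\rangle,\qquad(K_ku)(j)=\mathbb E\big[\mathbb E[u(J)\mid T_k]\bigm|J=j\big].$$
Differentiating the optimality condition gives $\mu u+\sum_k\lambda_kK_ku=\gamma+\text{const}$. Since $\Lambda_\ell=\mu+\sum_{k=\ell}^L\lambda_k$, for $1\le\ell\le L+1$ we obtain
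$$\Lambda_\ell u=\gamma-\sum_{k<\ell}\lambda_kK_ku+\sum_{k=\ell}^L\lambda_k(u-K_ku)+\text{const}.\tag{6}$$

**Estimates at each scale.** All norms below are $L^q$ norms under the joint law of $(J,I_1,I_2,\dots)$ at time $t$. For a function $h$ on $[N]$, define
$$V_\ell(h)=\|h(J)-\mathbb E[h(J)\mid T_\ell]\|_q.$$
This is a seminorm that vanishes on constants. Conditional expectation is a contraction, so
$$V_\ell(h)\le2\|h(J)-Y\|_q\quad\text{for every function }Y\text{ of }T_\ell.\tag{7}$$
Conditioning on $J$ instead gives
$$\|u(J)-K_ku(J)\|_q\le V_k(u).\tag{8}$$

Now let $k<\ell$, and split $T_\ell$ into $r^{\ell-k}$ blocks of length $r^k$. Let $Y_b$ be the function $T_k\mapsto\mathbb E[u(J)\mid T_k]$ evaluated on block $b$. Given $J$, the variables $Y_b$ are independent with mean $K_ku(J)$. By (8), $\|Y_b-K_ku(J)\|_q\le2V_k(u)$.

Apply Lemma 6 to the differences $Y_b-K_ku(J)$, and then apply (7) with $Y$ equal to the average of the $Y_b$. Since $r\ge256q$,
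$$V_\ell(K_ku)\le4\sqrt{q/r^{\ell-k}}\,V_k(u)\le4^{-(\ell-k)}V_k(u).\tag{9}$$
The same argument with the $r^\ell$ variables $v_{I_b}\in[-1,1]$, whose conditional mean is $\gamma(J)$, gives
$$V_\ell(\gamma)\le4\sqrt{q/r^\ell}\le4^{-\ell}.\tag{10}$$

**Combining the scales.** Let $X_k=\Lambda_kV_k(u)$, so that $\lambda_kV_k(u)=X_k/10$. Apply $V_\ell$ to (6). By (7)–(10), for $1\le\ell\le L$,
$$X_\ell\le4^{-\ell}+\frac1{10}\sum_{k<\ell}4^{-(\ell-k)}X_k+\frac2{10}\sum_{k=\ell}^LX_k.$$
Let $X=\max_k2^kX_k$, with $X=0$ if $L=0$. Multiplying by $2^\ell$ gives
$$2^\ell X_\ell\le\frac12+\frac X{10}\Big(\sum_{k<\ell}2^{-(\ell-k)}+2\sum_{k\ge\ell}2^{-(k-\ell)}\Big)\le\frac12+\frac X2.$$
Since $X$ is finite, $X\le1$, and hence $\sum_kX_k\le1$.

Finally, take $\ell=1$ in (6) and subtract the mean of both sides. We have $\mathbb Eu(J)=0$ and $|\gamma|\le1$. By (8),
$$\Lambda\|u(J)\|_q\le2+\frac2{10}\sum_kX_k\le3.\qquad∎$$

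## G Proof of Theorem 3

Again assume $\Delta=1$. In both parts the regularizer is nonnegative. Comparing the maximizer with a point mass on the best answer shows that the excess score is at most the largest value of the regularizer.

**Proof of (a).** Let $p,p'$ be the maximizers for neighboring statistics $w,w'$, and let $\bar a,\bar a'$ be the corresponding laws of $I_1$. As in Appendix F, the maximizers are interior, and
$$s_j-\lambda\langle a_j,\log\bar a\rangle-\mu\log p_j$$
does not depend on $j$. Subtract the same condition for $p'$, and take the inner product with $p-p'$. Writing $\mathrm{KL}_{\rm s}$ for the sum of the two directed divergences, we get
$$\lambda\,\mathrm{KL}_{\rm s}(\bar a,\bar a')+\mu\,\mathrm{KL}_{\rm s}(p,p')=\langle w-w',\bar a-\bar a'\rangle\le y,$$
where $y=\|\bar a-\bar a'\|_1$. Pinsker's inequality gives $\mathrm{KL}_{\rm s}(\bar a,\bar a')\ge y^2$. Therefore
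$$\mu\,\mathrm{KL}_{\rm s}(p,p')\le y-\lambda y^2\le\frac1{4\lambda}.$$
Choose $\lambda,\mu$ with $\lambda\mu=1/(4\rho)$ and $\lambda\log m'=\mu B$. The mechanism is then $\rho$-KL private, and its excess score is at most $\lambda\log m'+\mu B=\sqrt{B\log m'/\rho}$. ∎

**Proof of (b).** Let $p,p'$ be the output distributions on neighboring databases, and join their statistics by a line segment. Along it, $\frac d{dt}p_j^{1/q}=p_j^{1/q}u(j)/q$. Integrating Lemma 3 gives
$$\Big(\sum_j\big|p_j^{1/q}-(p'_j)^{1/q}\big|^q\Big)^{1/q}\le\frac3{q\Lambda}.$$
Let $E=\{j:p_j>e^\epsilon p'_j\}$. For $j\in E$,
$$p_j^{1/q}-(p'_j)^{1/q}\ge(1-e^{-\epsilon/q})\,p_j^{1/q}\ge\frac\epsilon{2q}\,p_j^{1/q}.$$
Thus $p(E)\le(6/(\epsilon\Lambda))^q=\delta$, which proves $(\epsilon,\delta)$-differential privacy.

For utility, we use $H_p(T_\ell)\le r^\ell\log m'$ and $r^L\log m'\le B$. The excess score is at most
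$$\sum_{\ell=1}^L\lambda_\ell r^\ell\log m'+\mu B\le\Lambda\,0.9^L\big(r^L\log m'+B\big)\le2\Lambda\,0.9^LB.$$
The choice of $L$ gives $0.9^L\le\frac{10}9(\log m'/B)^\omega$. Substituting $\Lambda$ completes the proof. ∎
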